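# A Short Proof of the Delay Scaling Laws for Subpacketized Caching in Content-Centric Mobile Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The content-centric network of Malik, Lim, and Shin is revisited. Its $n$ nodes follow the reshuffling mobility model, each of $M$ content objects is split into $K$ subpackets, and a requester obtains at most one subpacket per slot over a single hop. We give one elementary argument that covers both uncoded caching with sequential reception and maximum distance separable (MDS)-coded caching with random reception. Let $a$ be the contact probability, let $(p_m)$ be any popularity distribution, and put $Z=(\sum_m\sqrt{p_m})^2$. If each cache holds $\Theta(K)$ subpackets, $M,K=o(n)$, and $na\to\infty$, then the optimal delays, counted in the requester's active slots, are $\Theta(\max\{K,KZ/(na)\})$ and $\Theta(\max\{K,Z/(na)\})$, respectively. The converse is the Cauchy–Schwarz inequality, and an explicit integer allocation meets it within a factor of $3+o(1)$. For Zipf popularity this recovers both of the original delay laws, except for a term $(\log K)/a$ in one case of the coded law. That case is false unless the term is $O(K)$, and it is correct once the term is deleted.

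**Index Terms**—Caching, MDS coding, mobile network, square-root allocation, subpacketization.

## I. Introduction

When mobile devices serve each other from their caches, a contact may be too short to carry a whole file. A file must then be collected in subpackets over many contacts. The design question is how much memory each file should receive in order to minimize the average delay.

### A. Prior Work

Following the capacity analysis of Gupta and Kumar [2], scaling laws for cache-enabled networks were obtained for static nodes in [3], [4] and for mobile nodes in [5]. Malik, Lim, and Shin [1] added subpacketization to the reshuffling model of [5]. Their main results, [1, Theorems 2 and 3], give the order of the minimum delay for uncoded and MDS-coded caching under Zipf popularity.

The proofs in [1], which are the only ones we know, treat the two strategies separately and fill six appendices. Each divides the library into two or three regimes and writes the Karush–Kuhn–Tucker (KKT) conditions of a relaxed problem. It then proves that the optimizer is monotone, locates the regime boundaries, and sums the delay regime by regime.

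The tools that we use instead are classical. In Kleinrock's capacity assignment [6], every link first receives the minimum it needs, and the excess is divided by a square-root rule. Our allocation has this additive form. Square-root replication in peer-to-peer networks is due to Cohen and Shenker [7]. Closest to our calculation is the work of Jin *et al.* on uncoded cache networks, which derives the square-root rule from the Cauchy–Schwarz inequality [8, Section IV-B] and contains the upper bound on a geometric waiting time used below [8, Eq. (6)]. Cyclic placement of subfiles appears, for example, in [9]. We prove each of these steps where it is needed.

### B. Main Contribution

Our observation is that the order of the minimum can be found without finding the minimizer. A coded download slows down as it proceeds, because it uses up as many as $K-1$ holders before its last step. Adding $K-1$ coded subpackets to every object cancels this loss and costs a vanishing fraction of the memory. Both strategies then reduce to bounding a sum of the form $\sum_m p_m/x_m$. This gives the following results for the model of Section II.

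- One short proof, consisting of Lemma 2 and Appendices A and B, yields both delay laws. It uses no multipliers, no monotonicity lemma, and no regimes.
- The bounds have explicit constants and hold for any popularity distribution. The allocation is integral and fits each cache exactly, whereas [1, Remark 1] allows the cache size to double.
- For Zipf popularity we obtain the delay laws of [1, Theorem 2] and of the first two cases of [1, Theorem 3]. The third case is false as printed. We determine exactly when it holds and prove its corrected form in general.

We also show that the allocations proposed in [1] attain the optimal order, provided in the coded case that $aK\le1-\epsilon$ for a fixed $\epsilon>0$. That restriction cannot be dropped. Our own allocation does not need it.

### C. Organization

Sections II and III set up the model, and Section IV bounds the delay of a given allocation. Section V states the main theorem, Section VI compares it with [1], and Section VII concludes.

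### D. Notations

Asymptotic symbols refer to $n\to\infty$, and sums over $m$ run from $1$ to $M$. We write $H_s(N)=\sum_{i=1}^N i^{-s}$.

## II. Prerequisite and System Model

### A. Overview of MDS Coding

An $(r,K)$ MDS code turns $K$ subpackets into $r$ coded subpackets, any $K$ of which determine the original ones. Reed–Solomon codes over a field with at least $n$ elements provide such codes for all $K\le r\le n$.

### B. System Model

We use the model of [1]. The positions of $n$ nodes in a region of unit area are redrawn independently and uniformly in every slot. The library has $M$ objects of $K$ subpackets each, and every node can cache $S$ subpackets. Requests are independent, and object $m$ is requested with probability $p_m>0$. Define

$$Z=\Big(\sum_m\sqrt{p_m}\Big)^2. \tag{1}$$

By the Cauchy–Schwarz inequality, $Z\le M$.

The analysis in [1] rests on two modeling conventions, which we keep (see its Eqs. (13) and (14) and the proof of its Theorem 1).

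1. In a slot in which a requester is *active*, each holder is in range with probability $a=a(n)\in(0,1]$, independently over holders and slots. A holder in range can deliver one subpacket. Boundary effects and the requester's own cache are ignored.
2. Interference is accounted for by the schedule, which makes each node active in a long-run fraction $\rho=\Theta(1/(na))$ of the slots. We use this only to convert delay into throughput.

Our asymptotic statements assume

$$M=o(n),\qquad K=o(n),\qquad S=\Theta(K),\qquad na\to\infty. \tag{2}$$

This includes *the setting of* [1], by which we mean $M=\Theta(n^\beta)$ and $K=\Theta(n^\gamma)$ with $0<\beta,\gamma<1$, $S=\Theta(K)$, $a=\Omega(\log n/n)$, and $p_m=m^{-\alpha}/H_\alpha(M)$ for a fixed $\alpha>0$.

**Uncoded placement:** Each subpacket of object $m$ is stored at $X_m$ distinct nodes, where $1\le X_m\le n$ and $\sum_m KX_m\le Sn$.

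**MDS-coded placement:** Object $m$ is encoded into $r_m$ subpackets, which are stored at $r_m$ distinct nodes, where $K\le r_m\le n$ and $\sum_m r_m\le Sn$.

### C. Performance Metrics

**Definition 1 (Average Delay).** The delay $D$ is the long-run average number of active slots that a node spends on one request.

**Definition 2 (Per-Node Throughput).** The throughput $\lambda$ is the long-run number of objects that a node receives per slot, counting all slots.

## III. Content Delivery Protocol and Reception Strategies

### A. Content Delivery

A request is served in $K$ stages, numbered $j=0,\dots,K-1$. A holder is *useful* if it stores a subpacket that the requester can accept in the current stage. The stage ends, with the delivery of one subpacket, in the first active slot in which a useful holder is in range. A new request begins after the last stage.

### B. Reception Strategies

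Under uncoded *sequential reception*, only the next subpacket of the object is accepted, so every stage has $X_m$ useful holders. Under MDS-coded *random reception*, any new coded subpacket is accepted, so stage $j$ has $r_m-j$ useful holders. We treat both strategies at once with the following notation.

| Strategy | Allocation $y_m$ | Minimum $b$ | Budget $B$ |
|---|---|---|---|
| Uncoded | $X_m$ | $1$ | $Sn/K$ |
| MDS-coded | $r_m$ | $K$ | $Sn$ |

In both rows, *every stage of a request for object $m$ has between $y_m-b+1$ and $y_m$ useful holders*. In both rows we also have $bM/B=KM/(Sn)$.

## IV. Throughput–Delay Trade-off

We first rederive the trade-off of [1, Theorem 1] and then bound the delay.

**Lemma 1.** *For every allocation, $D$ is the expected number of active slots of one request, and $\lambda=\rho/D=\Theta(1/(naD))$.*

*Proof.* The lengths of successive requests, in active slots, are independent and identically distributed with finite mean. By the strong law of large numbers, $D$ equals this mean, and a node completes $1/D$ requests per active slot in the long run. A fraction $\rho$ of its slots are active. ∎

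**Lemma 2.** *For either strategy and any integers $y_m\in[b,n]$,*

$$K\max\Big\{1,\ \sum_m\frac{p_m}{a\,y_m}\Big\}\ \le\ D(y)\ \le\ K\Big(1+\sum_m\frac{p_m}{a\,(y_m-b+1)}\Big). \tag{3}$$

*Proof.* A stage with $x\ge1$ useful holders has a geometric length with mean $w(x)=1/(1-(1-a)^x)$. Since $1-ax\le(1-a)^x\le e^{-ax}\le 1/(1+ax)$, we have

$$\max\Big\{1,\frac1{ax}\Big\}\le w(x)\le1+\frac1{ax}. \tag{4}$$

Apply (4) with $y_m-b+1\le x\le y_m$ to each of the $K$ stages, and average over $m$ with weights $p_m$. ∎

## V. Order-Optimal Uncoded and MDS-coded Caching

### A. Problem Formulation

By Lemma 1, maximizing the throughput amounts to minimizing the delay. For either strategy, the optimal delay is

$$D^*=\min\Big\{D(y)\ :\ y_m\in\mathbb Z,\ \ b\le y_m\le n,\ \ \sum_m y_m\le B\Big\}. \tag{5}$$

We write $D^*_u$ in the uncoded case and $D^*_c$ in the coded case.

### B. Order-Optimal Cache Allocation Strategy

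We set aside $b$ units for every object and share the remaining budget in proportion to $\sqrt{p_m}$, with each share capped at $1/a$.

**Proposition 1.** *Suppose that $KM<Sn$ and $b+1/a\le n$. Then the allocation*

$$\hat y_m=b-1+\Big\lceil\min\Big\{\frac1a,\ t\sqrt{p_m}\Big\}\Big\rceil,\qquad t=\frac{B-bM}{\sqrt Z}, \tag{6}$$

*is feasible for (5). It can be placed with at most $S$ subpackets at every node.*

*Proof.* See Appendix A. ∎

The term $b-1$ in (6) cancels the shift in the upper bound of (3). This is why the coded case needs no separate analysis.

### C. Order-Optimal Performance

**Theorem 1.** *Consider either strategy and any popularity distribution. If $KM<Sn$ and $b+1/a\le n$, then*

$$K\max\Big\{1,\frac{Z}{aB}\Big\}\ \le\ D^*\ \le\ D(\hat y)\ \le\ K\Big(2+\frac{Z}{a(B-bM)}\Big). \tag{7}$$

*In particular, under (2) we have $D(\hat y)\le(3+o(1))D^*$ and*

$$D_u^*=\Theta\Big(\max\Big\{K,\frac{KZ}{na}\Big\}\Big),\qquad D_c^*=\Theta\Big(\max\Big\{K,\frac{Z}{na}\Big\}\Big). \tag{8}$$

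*Proof.* See Appendix B. ∎

By Lemma 1, the corresponding maximum throughputs under (2) are

$$\lambda_u^*=\Theta\Big(\min\Big\{\frac1{naK},\frac1{KZ}\Big\}\Big),\qquad \lambda_c^*=\Theta\Big(\min\Big\{\frac1{naK},\frac1{Z}\Big\}\Big). \tag{9}$$

## VI. Performance Comparison

This section translates Theorem 1 into the statements of [1]. The proof of Theorem 1 does not depend on it.

### A. Order-Optimal Performance under Zipf Popularity

For Zipf popularity, $Z=H_{\alpha/2}(M)^2/H_\alpha(M)$, which has the following orders.

| Exponent | $\alpha<1$ | $\alpha=1$ | $1<\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|---|---|
| Order of $Z$ | $M$ | $M/\log M$ | $M^{2-\alpha}$ | $\log^2M$ | $1$ |

The first formula in (8) is therefore exactly the formula of [1, Theorem 2].

The coded law [1, Theorem 3] is expressed through two indices $m_1,m_2\le M$. Since $n-M=\Theta(n)$, they are given up to constant factors by

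$$(m_1,m_2)=\begin{cases}\big(\min\{M,(naK)^{2/\alpha}\},\ \min\{M,n^{2/\alpha}\}\big),&\alpha>2,\\[2pt] \big(\min\{M,naK\},\ \min\{M,n(aK)^{1-2/\alpha}\}\big),&\alpha\le2.\end{cases} \tag{10}$$

That theorem makes three assertions.

- **(a)** If $m_1=\Theta(M)$, then $D_c^*=\Theta(K)$.
- **(b)** If $m_1=o(M)$ and $m_2=\Theta(M)$, then $D_c^*=\Theta(\max\{K,Z/(na)\})$.
- **(c)** If $m_2=o(M)$, then $D_c^*=\Theta\Big(\max\Big\{K,\ \dfrac{H_{\alpha/2}(m_2)^2}{aH_\alpha(M)(n-M)},\ \dfrac{\log K}{a}\Big\}\Big)$.

**Corollary 1.** *In the setting of [1], assertions (a) and (b) hold, and (c) holds with its last term deleted. If $m_2=o(M)$, then $D_c^*=\Theta(K)$, and the formula printed in (c) is correct if and only if $(\log K)/a=O(K)$.*

*Proof.* See Appendix C. ∎

**Remark 1.** For a counterexample to (c), take $\alpha=4$, $M=\lceil n^{3/4}\rceil$, $S=K=\lceil n^{1/4}\rceil$, and $a=n^{-1/2}$. Then $m_2=\Theta(n^{1/2})=o(M)$, and (c) predicts a delay of order $n^{1/2}\log n$. The true order is $n^{1/4}$.

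The discrepancy arises at the end of the proof of [1, Theorem 3]. There $(\log K)/a$ first appears multiplied by the tail probability $\sum_{m>m_2}p_m$, and this factor is then dropped. The third case of the coded throughput formula in [1] should likewise be replaced by (9).

### B. The Original Cache Allocation Strategies

The theorems of [1] also name allocations that attain the minimum [1, Propositions 1 and 2]. These give $1/a$ to the most popular objects, an amount proportional to $\sqrt{p_m}$ to the next ones, and, in the coded case, $K$ to the rest. The break points are specified only up to constant factors. Placing them where the square-root profile meets these levels, and rounding up as in [1], gives

$$\tilde y_m=\big\lceil\max\{b,\ \min\{1/a,\ \theta\sqrt{p_m}\}\}\big\rceil. \tag{11}$$

Here $\theta$ is chosen to spend the budget before rounding, and $\theta=\infty$ if the budget cannot be spent. The amount spent is at most $bM+\theta\sqrt Z$, and $bM=o(B)$. Hence $\theta=\Omega(B/\sqrt Z)$.

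**Proposition 2.** *Consider the setting of [1], and let $\theta=\Omega(B/\sqrt Z)$.*

1. *In the uncoded case, $D(\tilde y)=O(D_u^*)$.*
2. *In the coded case, $D(\tilde y)=O(D_c^*)$ if $aK\le1-\epsilon$ for a fixed $\epsilon>0$.*
3. *In the coded case, $D(\tilde y)/D_c^*\to\infty$ if $aK\le1$ and $aK\to1$.*

*Proof.* See Appendix D. ∎

When $aK>1$, the value $r_m=1/a$ prescribed in [1] violates the constraint $r_m\ge K$. The allocation (6) is feasible and order-optimal in all of these ranges.

## VII. Concluding Remarks

For single-hop delivery under reshuffling mobility and the assumptions (2), both delay laws follow from a two-sided estimate of one waiting time, the Cauchy–Schwarz inequality, and an explicit allocation. Popularity affects the order of the optimal delay only through $Z$. By (8), the gain of coded random reception over uncoded sequential reception is $\Theta(\min\{K,\max\{1,Z/(na)\}\})$.

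We have not treated the random walk extension in [1, Section VIII]. Contacts in different slots are dependent in that model, so it would require a substitute for (4).

## Appendix

### A. Proof of Proposition 1

Since $KM<Sn$, we have $t>0$, and so $\hat y_m\ge b$. From $\lceil x\rceil<x+1$ we obtain

$$\hat y_m\le b+\frac1a\le n,\qquad \sum_m\hat y_m\le bM+t\sum_m\sqrt{p_m}=B.$$

To place the allocation, list all stored subpackets in consecutive blocks. A block consists of the $\hat y_m$ copies of one subpacket in the uncoded case, and of the $\hat y_m$ coded subpackets of one object in the coded case. Number the nodes $0,\dots,n-1$ and give the $\ell$th item of the list to node $\ell\bmod n$. Each block has at most $n$ items, so its items go to distinct nodes. The list has at most $Sn$ items, so no node receives more than $S$. ∎

### B. Proof of Theorem 1

For any feasible $y$, the Cauchy–Schwarz inequality gives

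$$Z\le\Big(\sum_m\frac{p_m}{y_m}\Big)\Big(\sum_m y_m\Big)\le B\sum_m\frac{p_m}{y_m}.$$

Together with the left side of (3), this proves the lower bound in (7).

For the upper bound, $\hat y$ is feasible by Proposition 1, and $\hat y_m-b+1\ge\min\{1/a,t\sqrt{p_m}\}$ by (6). The right side of (3) therefore gives

$$D(\hat y)\le K\Big(1+\sum_m p_m\Big(1+\frac1{at\sqrt{p_m}}\Big)\Big)=K\Big(2+\frac{\sqrt Z}{at}\Big). \tag{12}$$

Substituting the value of $t$ proves (7).

Under (2), we have $bM/B=KM/(Sn)\to0$ and $b+1/a=o(n)$. Thus (7) applies for large $n$, and its two ends differ by a factor of at most $2+B/(B-bM)=3+o(1)$. Finally, $B=\Theta(n)$ in the uncoded case and $B=\Theta(Kn)$ in the coded case, which gives (8). ∎

### C. Proof of Corollary 1

Assertion (b) is contained in (8). We claim that $Z/(na)=O(K)$ under the hypothesis of either (a) or (c).

For $\alpha>2$, the claim holds because $Z=O(1)$ and $na\to\infty$. For $\alpha\le2$, since $Z\le M$, it suffices to show that $M=O(naK)$. In case (a), this is immediate from (10). In case (c), the relations $m_2=o(M)$ and $M=o(n)$ force $(aK)^{1-2/\alpha}\to0$. Hence $\alpha<2$ and $aK\to\infty$, so again $M=O(naK)$.

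By the claim and (8), $D_c^*=\Theta(K)$ in both cases. The middle term in (c) is at most $Z/(a(n-M))=O(K)$. The maximum in (c) is therefore $\Theta(K)$ without its last term and $\Theta(\max\{K,(\log K)/a\})$ with it. ∎

### D. Proof of Proposition 2

Put $\mu_m=\min\{1/a,\theta\sqrt{p_m}\}$. By the assumption on $\theta$ and the lower bound in (7),

$$K\Big(2+\frac{\sqrt Z}{a\theta}\Big)=O(D^*). \tag{13}$$

*Part 1.* Here $b=1$ and $\tilde y_m\ge\mu_m$, so the calculation (12) applies with $\theta$ in place of $t$. Now use (13).

*Part 2.* We may assume that $\epsilon\le1/2$. Call object $m$ *rare* if $\theta\sqrt{p_m}<2K$. If $m$ is not rare, then $K\le(1-\epsilon)\mu_m$, so $\tilde y_m-K+1\ge\epsilon\mu_m$. As in (12), these objects contribute at most $1/\epsilon$ times the left side of (13) to the delay.

A rare object has $\tilde y_m\ge K$, so by (4) its mean delay is at most $K+H_1(K)/a$. Since $B=\Theta(Kn)$, the rare objects have total probability at most $4MK^2/\theta^2=O(MZ/n^2)$. Their contribution is therefore at most

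$$K+O\Big(\frac{Z}{na}\cdot\frac{M\log K}{n}\Big).$$

This is $O(D_c^*)$, because $M\log K=o(n)$ in the setting of [1].

*Part 3.* Let $r=\lceil1/a\rceil$. Then $K\le\tilde y_m\le r=K+o(K)$ for every $m$. By (4) and $1/a\ge K$,

$$D(\tilde y)\ge\frac1a\sum_{j=0}^{K-1}\frac1{r-j}\ge K\ln\frac{r+1}{r-K+1}=\omega(K).$$

On the other hand, $Z/(na)\le M/(na)=o(K)$, so $D_c^*=\Theta(K)$ by (8). ∎
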